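# Estimating Spectral Properties of Stationary Processes of Varying Dimensions under Unknown Mixing: A Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

*AMS subject classification.* Primary: 62M15. Secondary: 62C20, 60B20.

*Keywords and phrases:* Multivariate time series, spectral matrix, prewhitening, latent sources, minimax risk.

## Abstract

The latent sources of a multichannel signal are determined only up to an invertible linear transformation, so their spectral properties are defined after prewhitening. The frequency-specific spectral ratio (FS-ratio) of Sundararajan, Frostig and Ombao compares such properties between epochs with different numbers of sources. We determine the dimensions for which this comparison is possible. Suppose that $d$ stationary sources, mixed by an arbitrary unknown matrix, are observed at $T$ time points. Their prewhitened FS-ratio can be estimated uniformly consistently if and only if $\limsup d/T\le1$. We find the minimax risk for every $d$, up to constants in its exponent. It is polynomially small when $d/T$ stays away from one below, equals $\exp\{-\Theta(\sqrt{\log T})\}$ at $d=T$, and has order $1-T/d$ beyond a critical window. Estimators that are invariant under remixing have a different threshold, namely $T-d=T^{1-o(1)}$. The upper bounds are attained in polynomial time by a statistic built from the null space of the data matrix. They require no sparsity, Gaussianity or independence between sources.

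## 1 Introduction

Multichannel brain recordings are often analyzed by extracting latent sources from each of many short epochs. Stationary subspace analysis (SSA; von Bünau et al., 2009) is one way of doing so. Once the nonstationary part has been removed, the signal in epoch $i$ takes the form

$$X_{i,t}=A_iY_{i,t},\qquad t=1,\dots,T,\tag{1}$$

where $Y_{i,t}\in\mathbb R^{d_i}$ is stationary and $A_i$ is an unknown invertible matrix. Both $A_i$ and $d_i$ may change between epochs.

Sundararajan, Frostig and Ombao (2019) met this situation in local field potentials recorded from a rat before and after an induced stroke. They proposed comparing epochs through the FS-ratio, which is the share of the squared Frobenius norm of the spectral matrix that falls in a given band. Its attraction is that it has the same meaning in every dimension. They proved consistency for a directly observed process of fixed dimension. In their data analysis they dealt with the lack of identifiability of the sources by prewhitening.

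This leaves a basic question. Prewhitening depends on an unknown $d\times d$ covariance matrix, and a narrow frequency window contains only $o(T)$ Fourier ordinates. For how many sources can the comparison be made at all?

Existing theory does not answer it. The spectral comparisons of Eichler (2008) and Jentsch and Pauly (2015) concern fixed and equal dimensions. Loubaton, Rosuel and Vallet (2025) allow the dimension to grow, but normalize each channel separately and test for independence. Liu, Aue and Paul (2015) and Bhattacharjee and Bose (2016) find limiting spectra of sample autocovariances when $d$ is proportional to $T$.

The closest estimation result is that of Namdari, Aue and Paul (2025), who use frequency-weighted periodograms in the proportional regime. They assume that the coefficient matrices and the innovation covariance have bounded spectra and a common orthonormal eigenbasis. They prove consistency when the joint spectrum lies on a known finite grid. A general mixing matrix destroys that structure.

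There are also related results for independent observations. Couillet et al. (2019) estimate functionals of the eigenvalues of $C_1^{-1}C_2$ from two samples, for well-conditioned matrices and a first sample larger than the dimension. Kong and Valiant (2017) estimate an unwhitened covariance spectrum from fewer observations than dimensions. Verzelen and Gassiat (2018) show that an unknown covariance can prevent estimation of a signal-to-noise ratio in regression.

We answer the question for general short-memory linear processes and arbitrary mixing. The table summarizes the minimax risk for the prewhitened FS-ratio, with $0<\delta<1$ fixed. The last column concerns estimators that are unchanged when the channels are remixed.

| Dimension | All estimators | Invariant estimators |
|---|---|---|
| $d\le T/2$ | $T^{-\Theta(1)}$ | $T^{-\Theta(1)}$ |
| $d=(1-\epsilon)T$, $\ e^{-\sqrt{\log T}}\le\epsilon\le\frac12$ | $T^{-\Theta(1/\log(1/\epsilon))}$ | $T^{-\Theta(1/\log(1/\epsilon))}$ |
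| $\lvert T-d\rvert\le T^{1-\delta}$ | $e^{-\Theta(\sqrt{\log T})}$ | $\Theta(1)$ |
| $d\ge(1+\delta)T$ | $\Theta(1-T/d)$ | $\Theta(1)$ |

Thus an epoch may contain as many sources as time points, and asymptotically no more. At the boundary every invariant estimator is inconsistent, although the model and the parameter are invariant and a consistent estimator exists. It has long been known that invariance under the general linear group can raise the minimax risk (James and Stein, 1961). Here it destroys consistency.

Section 2 constructs the estimator and states the main results. Section 3 describes the processes behind the lower bounds. Section 4 treats the comparison of epochs, and Section 5 lists what remains open. Proofs are collected in the Appendix.

## 2 Methodology

We work with one epoch and drop the index $i$. We first define the parameter, then construct the statistic and state its properties.

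### 2.1 The prewhitened FS-ratio

Let $f(\omega)$ be the spectral matrix of $Y_t$, scaled so that $\Sigma=\operatorname{Var}(Y_t)=(2\pi)^{-1}\int_{-\pi}^{\pi}f$. Put

$$g(\omega)=\Sigma^{-1/2}f(\omega)\Sigma^{-1/2},\qquad \rho_p(\omega)=\frac1d\operatorname{tr}g(\omega)^p,\quad p=1,2,\dots$$

The eigenvalues of $g(\omega)$ are the same whether they are computed from $Y_t$ or from $X_t$. For a fixed band $0<a<b<\pi$, the FS-ratio of the prewhitened sources is

$$R=\frac{2\int_a^b\|g(\omega)\|_F^2\,d\omega}{\int_{-\pi}^{\pi}\|g(\omega)\|_F^2\,d\omega}=\frac{\int_a^b\rho_2(\omega)\,d\omega}{\int_0^\pi\rho_2(\omega)\,d\omega}.\tag{2}$$

Write $\omega_j=2\pi j/T$, and let $J$ be the $d\times T$ matrix with columns $T^{-1/2}\sum_tX_te^{-\mathrm it\omega_j}$, $j=1,\dots,T$.

**Example 2.1.** Suppose that $J$ has rank $d\le T$, and let $\Pi=J^*(JJ^*)^{-1}J$. Prewhiten with the sample covariance. Then smooth the periodogram with weights $w_j(\omega)=w(\omega-\omega_j)$, where $w\ge0$ is a bounded periodic kernel. The squared Frobenius norm of the result is proportional to $\sum_{j,l}w_jw_l|\Pi_{jl}|^2$, which lies between $\sum_jw_j^2\Pi_{jj}^2$ and $\sum_jw_j^2$.

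Now $\sum_j(1-\Pi_{jj}^2)\le2(T-d)$, and $\sum_jw_j(\omega)^2$ has period $2\pi/T$. The plug-in FS-ratio therefore equals

$$\frac{b-a}{\pi}+O\Big(1-\frac dT+\frac1T\Big).$$

As $d/T\to1$, it reports white noise for every data set and every bandwidth.

### 2.2 The null-space statistic

For $u\in\mathbb R^T$ write $\langle u\rangle=T^{-1}\sum_ju_j$. Products and functions of vectors are taken coordinatewise. Put $f_j=f(\omega_j)$ and

$$G_u=\frac1T\sum_ju_jf_j,\qquad \Phi(u)=\frac1T\log\det G_u\quad(u>0).$$

Derivatives of $\Phi$ at a constant vector give the functions $\rho_p$. We estimate $\Phi$ in a small neighborhood of another vector, which is generally far from constant, and then extrapolate.

Fix $p$ and suppose first that $d\ge T/2$. Define

$$K_0=\frac{\log T}{\log\{eT/\max(T-d,1)\}},\qquad K=\max\{K_0,\sqrt{\log T}\},\tag{3}$$

and set $\epsilon=1-d/T$, $\tau=T^{-1/(24p+24)}$ and $k=\lfloor c_2K_0\rfloor$. The small constants $c_1,c_2$ depend only on $p$ and on the constant $L$ in the assumptions below. If $k=0$, which includes the case $d\ge T$, return the value 1. Otherwise proceed as follows.

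**Step 1.** Let the columns of $V$ be an orthonormal basis of $\ker J$. With $\mathcal S=[1/4,4]^T$, put

$$\Lambda(s)=\frac1T\log\det\{V^*\operatorname{diag}(s)V\},\qquad \widehat\Phi(u)=\langle\log u\rangle+\max_{s\in\mathcal S}\{\Lambda(s)-\epsilon\langle us\rangle\}.\tag{4}$$

**Step 2.** Split $\{1,\dots,T\}$ into $M=\lceil\tau^{-1/2}\rceil$ consecutive blocks $I_l$ whose sizes differ by at most one. Let $\phi_l=(T/|I_l|)1_{I_l}$. Obtain $\hat u\in\mathbb R^T$ by averaging the numbers $(VV^*)_{jj}/\epsilon$ within each block. Put $\alpha=\min_j\hat u_j$ and $u(z)=(1-z)\hat u+z\alpha\mathbf 1$. If $\alpha=0$, return 1.

**Step 3.** At the nodes $z_i=c_1\epsilon i/k$, $i=0,\dots,k$, compute

$$\hat q_l(z)=\frac{T\alpha^p}{d\,(p-1)!\,\tau^p}\sum_{\nu=0}^p(-1)^{\nu+1}\binom p\nu\widehat\Phi\{u(z)+\nu\tau\phi_l\}.$$

**Step 4.** Evaluate the interpolating polynomial of these $k+1$ values at $z=1$, and clip the result to $[L^{-4p},L^{4p}]$. This is $\tilde\rho_p(\omega)$ for $\omega\in(\omega_{j-1},\omega_j]$ modulo $2\pi$ and $j\in I_l$.

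Smaller dimensions are simpler. If $T^{1/4}<d<T/2$, apply these steps to the first $2d$ observations. If $d\le T^{1/4}$, use the sample autocovariances $\hat\Gamma(\nu)$ to form $\hat f(\omega)=\sum_{|\nu|\le T^{1/8}}\hat\Gamma(\nu)e^{-\mathrm i\nu\omega}$. Then let $\tilde\rho_p$ be the clipped value of $d^{-1}\operatorname{tr}\{\hat\Gamma(0)^{-1}\hat f\}^p$, or 1 if $\hat\Gamma(0)$ is singular.

Call an estimator *invariant* if it is unchanged when all observations are multiplied by the same invertible matrix. The estimator $\tilde\rho_p$ is invariant. Our final estimator $\hat\rho_p$ is $\tilde\rho_p$ applied to the first $\min(d,d_*)$ channels, where

$$d_*=\lfloor T(1-e^{-\sqrt{\log T}})\rfloor .$$

Substituting $\tilde\rho_2$ and $\hat\rho_2$ in (2) gives $\widetilde R$ and $\widehat R$. The maximization in (4) is concave and is needed only to polynomial accuracy, so both can be computed in polynomial time.

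#### 2.2.1 Theoretical properties of the null-space statistic

Fix $L\ge2$, and let $\|\cdot\|$ denote the operator norm.

**Assumption 1.** $Y_t=\sum_{\nu\in\mathbb Z}\Psi_\nu\xi_{t-\nu}$, where the real matrices $\Psi_\nu$ have $d$ rows and any finite number of columns, and $\sum_\nu(1+|\nu|)\|\Psi_\nu\|\le L$. The variables $\xi_{t,i}$ are independent, with mean 0, variance 1 and fourth moment at most $L^2$.

**Assumption 2.** With $\Psi(\omega)=\sum_\nu\Psi_\nu e^{-\mathrm i\nu\omega}$, we have $f(\omega)=\Psi(\omega)\Psi(\omega)^*\succeq L^{-2}I$ for all $\omega$.

Let $\mathcal P_d$ be the class of processes $X_t=AY_t$ with $A$ invertible and $Y_t$ satisfying both assumptions. Throughout, $c$ and $C$ are positive constants that depend only on $L,p,a,b$ and may change from line to line. We take $T$ larger than such a constant.

**Remark 2.2.**

(a) The matrices $\Psi_\nu$ need not be symmetric, sparse or commuting. The sources may therefore have lead-lag dependence, as SSA permits. The condition number of $A$ is unrestricted.

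(b) Suppose that the innovations have densities. Then $A$ may be rectangular with full column rank, and $d$ need not be known. The source data matrix has a density, so greedy selection of linearly independent channels almost surely returns a nonrandom set of $\min(d,T)$ channels. The estimator $\hat\rho_p$ needs nothing more.

**Theorem 2.1.** *For each fixed $p\ge1$, every $d\ge1$ and every process in $\mathcal P_d$,*

$$\mathbb E\sup_\omega|\tilde\rho_p(\omega)-\rho_p(\omega)|\le Ce^{-cK_0},\qquad \mathbb E\sup_\omega|\hat\rho_p(\omega)-\rho_p(\omega)|\le C\Big\{\Big(1-\frac Td\Big)_++e^{-cK}\Big\}.$$

The main result is that no estimator of $R$ does essentially better. Define

$$\mathcal M(d,T)=\inf_{\check R}\sup_{\mathcal P_d}\mathbb E|\check R-R|,$$

and let $\mathcal M_{\rm inv}(d,T)$ be the same infimum over invariant estimators.

**Theorem 2.2.** *For every $d\ge1$,*

$$c\Big\{\Big(1-\frac Td\Big)_++e^{-CK}\Big\}\le\mathcal M(d,T)\le C\Big\{\Big(1-\frac Td\Big)_++e^{-cK}\Big\}.$$

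*The upper bound is attained by $\widehat R$. In particular, $\mathcal M(d,T)\to0$ as $T\to\infty$ if and only if $\limsup d/T\le1$, and $\log\{1/\mathcal M(T,T)\}\asymp\sqrt{\log T}$.*

**Theorem 2.3.** *For every $d\ge1$,*

$$ce^{-CK_0}\le\mathcal M_{\rm inv}(d,T)\le Ce^{-cK_0}.$$

*The upper bound is attained by $\widetilde R$. In particular, $\mathcal M_{\rm inv}(d,T)\to0$ if and only if $T-d=T^{1-o(1)}$.*

*Proofs.* All three theorems are proved in the Appendix. ∎

Several tools in the proofs are known. The fixed-point equation (7) is of the kind studied by Hachem, Loubaton and Najim (2007) and Wagner et al. (2012). We prove the version needed here, which is uniform over frequency weights and valid as $d/T\to1$. The removal of Gaussianity follows Chatterjee (2005). The balance between noise and degree in polynomial extrapolation is as in Demanet and Townsend (2019). Priors with matching moments go back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). The new steps are the inversion through the null space and the constructions of the next section.

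## 3 Least favorable schemes

The lower bounds already hold for independent Gaussian MA(2) sources. For $|\theta|\le1/4$, take a Gaussian MA(1) series $W_t$ with spectrum $1+\theta\cos\omega$. Pass it through a fixed MA(1) filter with squared gain $h(\omega)=1+\frac14\cos\omega$. The prewhitened spectrum of the output is

$$g_\theta(\omega)=h(\omega)\,\frac{1+\theta\cos\omega}{1+\theta/8}.$$

Both filters can be chosen with leading coefficient at most 1 and second coefficient at most 0.13 in modulus. Hence any $d$ independent sources of this form satisfy Assumptions 1 and 2 with $L=2$.

Put

$$D(\theta)=\int_0^\pi g_\theta^2,\qquad R^0=\frac{1}{D(0)}\int_a^bh^2,\qquad \Xi(\theta)=\int_0^\pi(1_{(a,b)}-R^0)\,g_\theta^2 .$$

If the sources have parameters $\theta_1,\dots,\theta_d$, then

$$R-R^0=\frac{\sum_i\Xi(\theta_i)}{\sum_iD(\theta_i)}.\tag{5}$$

Here $\Xi(0)=0$. Prewhitening gives $\Xi$ a pole at $\theta=-8$ (Lemma A.4), so its average is not determined by finitely many moments of the $\theta_i$.

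Two of the schemes use the mixing matrix

$$A=\begin{pmatrix}I_{d-r}&0\\ \sigma B&O\end{pmatrix},\tag{6}$$

where $B$ has independent standard normal entries, $O$ is an independent Haar orthogonal $r\times r$ matrix, and $\sigma$ is large.

**Scheme 1.** Let $d>T$ and use (6) with $r=d-T$. The first $T$ sources have $\theta=0$. The others all have $\theta=0$ under one hypothesis and $\theta=\theta^*$ under the other, where $\Xi(\theta^*)\ne0$. The first $T$ sources mask the rest completely.

**Scheme 2.** Use (6) with $r=d-(T+1-n)$, where $n$ is much smaller than $T$. Among the last $r$ sources, $m$ are *marked*. Their parameters are drawn independently from $\mu_0$ under one hypothesis and from $\mu_1$ under the other. These two laws have many equal moments. All other sources have $\theta=0$. The marked sources are visible only through a random $n$-dimensional subspace of the time axis.

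**Scheme 3.** Take $A=I$ and mark $m$ sources in the same way, but allow $m$ to be much larger than $n$. This scheme is used against invariant estimators.

## 4 Comparison of epochs of varying dimensions

Consider two epochs of length $T$, with processes in $\mathcal P_{d_1}$ and $\mathcal P_{d_2}$ and FS-ratios $R_1$ and $R_2$. Their mixing matrices may be unrelated. Deciding whether a shock has changed the share of a band amounts to testing

$$H_0:R_1=R_2\qquad\text{against}\qquad H_1:|R_1-R_2|\ge\delta .$$

**Corollary 4.1.** *Tests whose worst-case error probabilities tend to zero exist for every fixed $\delta>0$ if and only if $\limsup\max(d_1,d_2)/T\le1$.*

No relation between $d_1$ and $d_2$ is needed. An epoch with two sources can be compared with an epoch with $T$ sources. Nor is the positive result confined to the Frobenius norm.

**Corollary 4.2.** *Let $\varphi$ be continuous on $(0,\infty)$. If $\limsup d/T\le1$, then $d^{-1}\operatorname{tr}\varphi\{g(\omega)\}$ can be estimated consistently, uniformly in $\omega$ and over $\mathcal P_d$.*

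*Proofs.* Both corollaries are proved in the Appendix. ∎

For example, take $\varphi=\log$ and average over frequency. By the Kolmogorov–Szegő formula this gives $d^{-1}\log(\det\Sigma_e/\det\Sigma)$, where $\Sigma_e$ is the one-step linear prediction error covariance. Predictability per source is therefore estimable even at $d=T$.

## 5 Concluding remarks

Under unknown mixing, the FS-ratio can be estimated up to the dimension $(1+o(1))T$ and no further. Near that boundary the plug-in statistic loses all information. The null space of the data retains enough information as long as its dimension is $T^{1-o(1)}$. Beyond that point one must give up invariance, and discarding a vanishing fraction of the channels suffices.

Several questions remain open. The exponents are determined only up to constants, and no limiting distribution is obtained. The tuning constants were chosen for the proofs, and the estimator has not been studied numerically. Schemes 1 and 2 use badly conditioned mixing, so a known bound on the condition number could move the threshold of Theorem 2.2. It cannot move that of Theorem 2.3. Finally, we have taken the stationary subspace as given, and the cost of estimating it in high dimension is a separate problem.

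## Appendix: Proofs

### Lemmas for the upper bound

In Lemmas A.1–A.3 we assume $T/2\le d<T$ and put $\epsilon=1-d/T$. Since $\ker J$ does not depend on $A$, we take $A=I$ and denote the columns of $J$ by $y_j$. The assumptions imply that $L^{-2}I\preceq f\preceq L^2I$ and that $f$ is $C$-Lipschitz. We write $\|\cdot\|_1$ for the nuclear norm. For $s\in\mathcal S$ define

$$S_s=\frac1T\sum_j\frac{y_jy_j^*}{s_j},\qquad F_\eta(s)=\frac1T\log\det(S_s+\eta I),$$

$$\bar F_\eta(s)=\min_{v>0}\Big\{\frac1T\log\det(G_v+\eta I)+\langle sv-1-\log(sv)\rangle\Big\}.$$

**Lemma A.1.** *For $\eta\ge0$ the minimizer is the unique positive solution of*

$$1/v_j=s_j+T^{-1}\operatorname{tr}\{f_j(G_v+\eta I)^{-1}\},\qquad j=1,\dots,T.\tag{7}$$

*For $\eta=0$ it satisfies $c\epsilon\le v_j\le C\epsilon$. Moreover $0\le\bar F_\eta-\bar F_0\le C\eta/\epsilon$.*

*Proof.* By the Cauchy–Binet formula, $\det(G_v+\eta I)$ is a polynomial in $v$ with nonnegative coefficients. Its logarithm is therefore convex in $\log v$, and the objective is strictly convex in $\log v$. Since $G_v\succeq L^{-2}\langle v\rangle I$, Jensen's inequality bounds the objective below by $\langle sv-\epsilon\log v\rangle-C$. So the minimum is attained, and (7) is its first-order condition.

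We have $f_j\preceq L^4f_l$ and $s_j\le L^4s_l$, so (7) gives $v_l\le L^4v_j$ for all $j,l$. When $\eta=0$, multiplying (7) by $v_j$ and averaging gives $\langle sv\rangle=\epsilon$. This proves the bounds on $v$. For the last claim, use this $v$ in the objective for $\bar F_\eta$ and note that $G_v\succeq c\epsilon I$. ∎

**Lemma A.2.** *For $\eta\in\{T^{-1/12},2T^{-1/12}\}$,*

$$\mathbb E\sup_{s\in\mathcal S}|F_\eta(s)-\bar F_\eta(s)|\le CT^{-1/12}.$$

*Proof.* Regard $F_\eta(s)$ as a function of the data matrix $\mathbf Y=(Y_1,\dots,Y_T)$. Let $\mathcal H$ be the Hermitian dilation of $T^{-1/2}J\operatorname{diag}(s)^{-1/2}$. Up to an additive constant, $TF_\eta(s)=\log|\det(\mathcal H-\mathrm i\sqrt\eta I)|$. The resolvent has norm at most $\eta^{-1/2}$, so the derivatives in any direction $Z$ satisfy

$$|\partial_Z^\nu F_\eta(s)|\le\frac CT\Big(\frac{\|Z\|_1}{\sqrt{T\eta}}\Big)^\nu,\qquad\nu=1,2,3.\tag{8}$$

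*(i) Reduction to a circular process.* Form $\mathbf Y^\circ$ by reducing the time index of each innovation modulo $T$ to $\{1,\dots,T\}$. At lag $\nu$ this changes at most $|\nu|$ columns. Hence

$$\mathbb E\|\mathbf Y-\mathbf Y^\circ\|_1\le2\sqrt d\sum_\nu|\nu|\|\Psi_\nu\|\le C\sqrt T.$$

By (8), replacing $\mathbf Y$ with $\mathbf Y^\circ$ costs $C/(T\sqrt\eta)$. We may thus assume that $y_j=\Psi(\omega_j)\zeta_j$, where $\zeta_j$ is the unitary Fourier transform of $\xi_1,\dots,\xi_T$.

*(ii) The mean for Gaussian innovations.* In this step $\eta\ge T^{-1/2}$ is arbitrary. Indices are taken modulo $T$. The pairs $(y_j,y_{-j})$ are independent, $y_{-j}=\bar y_j$ and $\mathbb Ey_jy_j^*=f_j$. Also $\mathbb Ey_jy_j^\top=0$ unless $j=-j$.

Let $Q=(S_s+\eta I)^{-1}$. Let $Q_j$ omit the $j$th summand of $S_s$, and let $Q^{(j)}$ omit the summands $\pm j$. We claim that for deterministic $B$,

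$$\mathbb E\big|T^{-1}y_j^*BQ_jy_j-T^{-1}\mathbb E\operatorname{tr}(f_jBQ)\big|\le C\|B\|T^{-1/2}\eta^{-1}.\tag{9}$$

If $j\ne-j$, the Sherman–Morrison formula bounds the cost of replacing $Q_j$ by $Q^{(j)}$ by

$$4\,|T^{-1}y_j^*BQ^{(j)}\bar y_j|\;|T^{-1}y_j^\top Q^{(j)}y_j|.$$

Given $Q^{(j)}$, both factors are centered Gaussian quadratic forms. The expected product is thus at most $C\|B\|/(T\eta^2)$. Next, $T^{-1}y_j^*BQ^{(j)}y_j$ has conditional mean $T^{-1}\operatorname{tr}(f_jBQ^{(j)})$ and conditional variance at most $C\|B\|^2/(T\eta^2)$. Finally, removing any pair changes $Q$ by a matrix of rank at most two and norm at most $1/\eta$. It therefore changes $T^{-1}\operatorname{tr}(f_jBQ)$ by at most $C\|B\|/(T\eta)$. This bound and the Efron–Stein inequality complete the proof of (9).

Put $\delta_j=T^{-1}\mathbb E\operatorname{tr}(f_jQ)$, $v_j=1/(s_j+\delta_j)$ and $\bar Q=(G_v+\eta I)^{-1}$. The identity $\bar Q-Q=Q(S_s-G_v)\bar Q$ gives

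$$\frac1T\operatorname{tr}B(\bar Q-Q)=\frac1T\sum_j\left\{\frac{T^{-1}y_j^*\bar QBQ_jy_j}{s_j+T^{-1}y_j^*Q_jy_j}-\frac{T^{-1}\operatorname{tr}(f_j\bar QBQ)}{s_j+\delta_j}\right\}.$$

All denominators are at least $1/4$. Applying (9) to $\bar QB$ and to $I$ yields

$$|T^{-1}\mathbb E\operatorname{tr}B(\bar Q-Q)|\le C\|B\|e_\eta,\qquad e_\eta=T^{-1/2}(\eta^{-2}+\eta^{-3}).\tag{10}$$

Let $v^*$ solve (7). At $v$, the derivative of the objective in $\log v_j$ equals $T^{-1}v_j\{T^{-1}\operatorname{tr}(f_j\bar Q)-\delta_j\}$. By (10) this is $O(e_\eta/T)$. The gradient of the convex log-determinant term is monotone, so

$$\langle s(v-v^*)\log(v/v^*)\rangle\le Ce_\eta\langle|\log(v/v^*)|\rangle .$$

The coordinates of $v$ and $v^*$ lie in $[c/(1+\eta^{-1}),4]$. The left side is therefore at least $c\langle(v-v^*)^2\rangle$, and it follows that $\langle|v-v^*|\rangle\le C(1+\eta^{-1})e_\eta$. Together with (10) and the resolvent identity, this gives

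$$|T^{-1}\mathbb E\operatorname{tr}Q-T^{-1}\operatorname{tr}(G_{v^*}+\eta I)^{-1}|\le CT^{-1/2}(\eta^{-2}+\eta^{-6}).$$

The first term is $\partial_\eta\mathbb EF_\eta$. The second is $\partial_\eta\bar F_\eta$ almost everywhere, because $\bar F_\eta$ is a minimum of smooth concave functions of $\eta$. Both $\mathbb EF_\eta$ and $\bar F_\eta$ equal $(d/T)\log\eta+o(1)$ as $\eta\to\infty$. Integrating, we obtain for the two values of $\eta$ in the lemma

$$|\mathbb EF_\eta(s)-\bar F_\eta(s)|\le CT^{-1/2}\eta^{-5}\le CT^{-1/12}.$$

*(iii) Uniformity.* Both $F_\eta$ and $\bar F_\eta$ are $C$-Lipschitz on $\mathcal S$ in the maximum norm. For $\bar F_\eta$, compare $s$ and $s'$ by replacing $v$ with $vs/s'$. It thus suffices to take the maximum over a $T^{-1}$-net $\mathcal S'$, with $\log|\mathcal S'|\le CT\log T$.

By (8) and $\|Z\|_1\le\sqrt T\|Z\|_F$, each $F_\eta(s)$ is $C/(T\sqrt\eta)$-Lipschitz in the innovations. Gaussian concentration gives

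$$\mathbb E\max_{\mathcal S'}|F_\eta-\mathbb EF_\eta|\le C\sqrt{\log T/(T\eta)}\le CT^{-1/12}.$$

This proves the lemma for Gaussian innovations.

*(iv) General innovations.* With $\beta=T^{9/8}$, put

$$\mathcal Z=\beta^{-1}\log\sum_{s\in\mathcal S'}\sum_{\pm}\exp[\pm\beta\{F_\eta(s)-\bar F_\eta(s)\}].$$

It differs from $\max_{\mathcal S'}|F_\eta-\bar F_\eta|$ by at most $CT^{-1/8}\log T$.

Let $\psi_i$ be the sum over $\nu$ of the Euclidean norms of the $i$th columns of $\Psi_\nu$. Then $\|\partial\mathbf Y^\circ/\partial\xi_{t,i}\|_1\le\psi_i\le L$, and $\sum_i\psi_i^2\le L^2d$ by Minkowski's inequality. From (8) and the chain rule,

$$\Big|\frac{\partial^3\mathcal Z}{\partial\xi_{t,i}^3}\Big|\le\frac{C\psi_i^3}{(T\eta)^{3/2}}\Big(\frac1T+\frac\beta{T^2}+\frac{\beta^2}{T^3}\Big)\le C\psi_i^3T^{-17/8}.$$

Replace the innovations by standard normals one at a time. The first two moments agree, so Taylor's formula bounds the total change in $\mathbb E\mathcal Z$ by $CTd\,T^{-17/8}\le CT^{-1/8}$. ∎

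Define

$$\bar\Lambda(s)=\min_{u>0}\{\Phi(u)-\langle\log u\rangle+\epsilon\langle us\rangle\},\qquad \Delta=\sup_{s\in\mathcal S}|\Lambda(s)-\bar\Lambda(s)+\bar\Lambda(\mathbf 1)|.\tag{11}$$

**Lemma A.3.** $\mathbb E\Delta\le CT^{-1/12}/\epsilon$.

*Proof.* Complete $V$ to a unitary matrix $(U,V)$. Jacobi's identity for complementary minors gives

$$\det\{V^*\operatorname{diag}(s)V\}=\Big(\prod_js_j\Big)\det\{U^*\operatorname{diag}(s)^{-1}U\}.$$

Let $\lambda_i(s)$ be the ordered nonzero eigenvalues of $S_s$. Their number does not depend on $s$, and their product is $\det(T^{-1}U^*J^*JU)\det\{U^*\operatorname{diag}(s)^{-1}U\}$. Therefore

$$\Lambda(s)=\langle\log s\rangle+\frac1T\sum_i\log\frac{\lambda_i(s)}{\lambda_i(\mathbf 1)}.$$

Each ratio lies in $[1/4,4]$. The derivative of $\log(1+\eta/\lambda)$ in $\log\lambda$ is $-\eta/(\lambda+\eta)$. Hence

$$|\Lambda(s)-\langle\log s\rangle-F_\eta(s)+F_\eta(\mathbf 1)|\le\frac CT\sum_i\frac{\eta}{\lambda_i(\mathbf 1)+\eta}\le C\{F_{2\eta}(\mathbf 1)-F_\eta(\mathbf 1)\}.$$

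The substitution $v=\epsilon u$ shows that $\bar F_0(s)+\langle\log s\rangle-\bar\Lambda(s)$ does not depend on $s$. Now take $\eta=T^{-1/12}$ and apply Lemmas A.1 and A.2. ∎

### Proof of Theorem 2.1

Suppose first that $d\ge T/2$. If $k=0$, then $K_0\le1/c_2$ and the bound for $\tilde\rho_p$ is trivial. Otherwise $\epsilon\ge T^{-c_2}\ge\tau^{1/8}$, provided $c_2$ is small. By Lemma A.3, the event

$$\Delta\le T^{-1/24}=\tau^{p+1}$$

fails with probability at most $C\tau$. The estimator is bounded, so we may work on this event.

*(i) Local inversion.* Put $\ell_j(u)=u_jT^{-1}\operatorname{tr}(f_jG_u^{-1})$. By Lemma A.1, $u$ is the minimizer in (11) for a given $s\in\mathcal S$ exactly when

$$s=s(u):=\frac{\mathbf 1-\ell(u)}{\epsilon u}.$$

For all $s$ we have $\bar\Lambda(s)-\epsilon\langle us\rangle+\langle\log u\rangle\le\Phi(u)$, with equality at $s=s(u)$. Consequently

$$|\widehat\Phi(u)-\Phi(u)+\bar\Lambda(\mathbf 1)|\le\Delta\qquad\text{whenever }s(u)\in\mathcal S.\tag{12}$$

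Let $u^0$ be the minimizer for $s=\mathbf 1$. Lemma A.1 gives $c\le u_j^0\le C$ and $1/u_j^0=\epsilon+T^{-1}\operatorname{tr}(f_jG_{u^0}^{-1})$. In particular $u_j^0$ is a $C$-Lipschitz function of $\omega_j$.

If $e^{-t}\le u/u^0\le e^t$, then $e^{-2t}\le\ell(u)/\ell(u^0)\le e^{2t}$. Since $\ell(u^0)=\mathbf 1-\epsilon u^0$, there is therefore a constant $c_3>0$ such that

$$\|u-u^0\|_\infty\le c_3\epsilon\quad\Longrightarrow\quad s(u)\in\mathcal S.\tag{13}$$

*(ii) Locating $u^0$.* Let $P_j=(VV^*)_{jj}$, $\phi=\operatorname{sign}(P-\epsilon u^0)$ and $t=T^{-1/48}\le1/2$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives

$$\Lambda(\mathbf 1+t\phi)\ge t\langle\phi P\rangle-t^2.$$

Using $u^0$ in (11) gives $\bar\Lambda(\mathbf 1+t\phi)-\bar\Lambda(\mathbf 1)\le\epsilon t\langle\phi u^0\rangle$. Hence $\langle|P-\epsilon u^0|\rangle\le t+\Delta/t\le2\tau$. Averaging within blocks,

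$$\|\hat u-u^0\|_\infty\le C(M\tau/\epsilon+1/M)\le C\tau^{1/4}\epsilon .$$

Also $\|p\tau\phi_l\|_\infty\le C\tau^{3/8}\epsilon$ and $\|u(z_i)-\hat u\|_\infty\le Cc_1\epsilon$. For small $c_1$, (12) and (13) therefore apply at every point used in Step 3.

*(iii) Differencing.* Define

$$q_l(z)=\frac{\alpha^p}{d}\operatorname{tr}\big(G_{u(z)}^{-1}G_{\phi_l}\big)^p .$$

The matrix $G_{\phi_l}$ is the average of $f_j$ over $I_l$, and $G_{u(z_i)}\succeq cI$. The function $t\mapsto\Phi\{u(z_i)+t\phi_l\}$ thus has a bounded derivative of order $p+1$ on $t\ge0$. Its $p$th derivative at zero is $(-1)^{p-1}(p-1)!\,(d/T)\,\alpha^{-p}q_l(z_i)$. The constant in (12) cancels in the finite difference, so

$$|\hat q_l(z_i)-q_l(z_i)|\le C(\tau+\Delta\tau^{-p})\le C\tau.\tag{14}$$

Moreover $G_{u(1)}=\alpha G_{\mathbf 1}$ and $\|G_{\mathbf 1}-\Sigma\|\le C/T$. Hence $|q_l(1)-\rho_p(\omega)|\le C/M$ at the frequencies of block $l$.

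*(iv) Extrapolation.* We have

$$G_{u(z)}=G_{\hat u}-zG_{\hat u-\alpha\mathbf 1},\qquad 0\preceq G_{\hat u-\alpha\mathbf 1}\preceq(1-c)G_{\hat u}.$$

So $q_l$ is analytic and bounded by $C$ on a disc $|z|\le1+2c_4$. Take $c_1\le c_4$. By Hermite's formula, interpolating the exact values gives at $z=1$ the error

$$\left|\frac1{2\pi\mathrm i}\oint_{|z|=1+2c_4}\frac{q_l(z)}{z-1}\prod_{i=0}^k\frac{1-z_i}{z-z_i}\,dz\right|\le C(1+c_4)^{-k}.$$

The absolute Lagrange weights at $z=1$ sum to at most

$$\Big(\frac{k}{c_1\epsilon}\Big)^k\sum_{i=0}^k\frac1{i!\,(k-i)!}\le\Big(\frac{2e}{c_1\epsilon}\Big)^k\le\tau^{-1/2},$$

once $c_2$ is small in terms of $c_1$ and $p$. With (14), the total error is at most $C(\tau^{1/2}+e^{-ck})$, uniformly in $\omega$. Since $K_0\le\log T$, this is at most $Ce^{-cK_0}$.

*(v) Smaller dimensions.* If $T^{1/4}<d<T/2$, the case just proved, with length $2d$, gives the bound $Cd^{-c}\le CT^{-c/4}$.

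Let $d\le T^{1/4}$, and take $A=I$ by invariance. Each entry of $T\hat\Gamma(\nu)$ is a quadratic form in the innovations whose matrix has rank at most $T$ and norm at most $L^2$. Its variance is thus at most $CT$. The autocovariances satisfy $\sum_\nu|\nu|\|\Gamma(\nu)\|\le C$, so

$$\mathbb E\Big\{\sup_\omega\|\hat f-f\|+\|\hat\Gamma(0)-\Sigma\|\Big\}\le C(T^{1/8}dT^{-1/2}+T^{-1/8})\le CT^{-1/8}.$$

The clipped plug-in estimator inherits this bound because $\Sigma\succeq L^{-2}I$. This completes the proof for $\tilde\rho_p$.

*(vi) Discarding channels.* If $d\le d_*$, then $K_0\ge K/2$ and there is nothing more to prove. If $d>d_*$, then $K=\sqrt{\log T}$.

The first $d_*$ rows of $A$ factor as an invertible matrix times a matrix with orthonormal rows. The retained process therefore belongs to $\mathcal P_{d_*}$, and its own function $\rho_p$ is estimated with risk at most $Ce^{-c\sqrt{\log T}}$. Its prewhitened spectral matrix is a compression of $g(\omega)$ to a subspace of dimension $d_*$. By eigenvalue interlacing, the two functions $\rho_p$ differ by at most

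$$C(1-d_*/d)\le C\{(1-T/d)_++e^{-\sqrt{\log T}}\}.\qquad\blacksquare$$

### Lemmas for the lower bounds

**Lemma A.4.** *The function $\Xi$ is a nonconstant polynomial of degree at most two in $y=(1+\theta/8)^{-1}$. There is a constant $C_1$ such that, for each $k\ge1$, some symmetric probability measures $\mu_0,\mu_1$ on $[-1/4,1/4]$ have the same first $k$ moments and satisfy*

$$\Big|\int\Xi\,d\mu_1-\int\Xi\,d\mu_0\Big|\ge\gamma_k:=e^{-C_1k}.$$

*Proof.* Since $g_\theta=h\{1+(1-y)(8\cos\omega-1)\}$, the function $\Xi$ is a polynomial of degree at most two in $y$. It vanishes at $y=1$. If it vanished identically, $(1_{(a,b)}-R^0)h^2$ would be orthogonal on $(0,\pi)$ to all quadratics in $\cos\omega$. This is impossible, because it has the same sign as $(\cos a-\cos\omega)(\cos\omega-\cos b)$.

The even part $\Xi_e$ of $\Xi$ thus has poles of order one or two at $\pm8$. Let a polynomial $\chi$ of degree at most $k$ approximate $\Xi_e$ within $\delta$ on $[-1/4,1/4]$. Then $(64-\theta^2)^2(\Xi_e-\chi)$ is a polynomial of degree at most $k+4$, bounded by $C\delta$ on that interval. By Bernstein's growth inequality it is bounded by $C^k\delta$ on the complex disc $|\theta|\le9$. Its value and derivative at $-8$ do not depend on $\chi$ and are not both zero. Cauchy's estimate now gives $\delta\ge e^{-C_1k}$.

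By the Hahn–Banach and Riesz theorems, some signed measure of total variation norm one annihilates all polynomials of degree at most $k$ and gives $\Xi_e$ an integral of at least $\gamma_k$. Normalize its positive and negative parts, and symmetrize them. ∎

The next lemma shows that a marked row can be hidden among white rows. We write TV for total variation distance.

**Lemma A.5.** *Let $H_0$ be a symmetric $n\times n$ matrix with $\|H_0\|\le1$, and let $r\ge n/4$. Given $\theta$, let $Z$ be an $r\times n$ matrix with independent rows. The first row is $\mathcal N(0,I+\theta H_0)$ and the others are $\mathcal N(0,I)$. Let $O$ be an independent Haar orthogonal matrix. Then the laws of $OZ$ under $\theta\sim\mu_0$ and $\theta\sim\mu_1$ satisfy $\mathrm{TV}\le\|H_0\|^{k+1}$.*

*Proof.* Let $x$ be the first column of $O$. Given $O$ and $\theta$, the matrix $OZ$ is Gaussian with covariance $I+\theta\,xx^\top\otimes H_0$. Let $\mathcal L_\theta$ be its density with respect to the standard Gaussian law, averaged over $O$. For an independent copy $x'$ of $x$, Gaussian integration gives

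$$\mathbb E_0\mathcal L_\theta\mathcal L_{\theta'}=\mathbb E\det\{I-\theta\theta'(x^\top x')^2H_0^2\}^{-1/2}=\sum_{l\ge0}\kappa_l(\theta\theta')^l .$$

In rising factorial notation, $\mathbb E(x^\top x')^{2l}=(1/2)_l/(r/2)_l$. The coefficient of $z^l$ in $\det(I-zH_0^2)^{-1/2}$ lies between 0 and $\|H_0\|^{2l}(n/2)_l/l!$. Hence

$$0\le\kappa_l\le\frac{(1/2)_l}{l!}\,\frac{(n/2)_l}{(r/2)_l}\,\|H_0\|^{2l}\le(4\|H_0\|^2)^l .$$

By the Cauchy–Schwarz inequality,

$$4\,\mathrm{TV}^2\le\sum_{l>k}\kappa_l\Big\{\int\theta^l\,d(\mu_1-\mu_0)\Big\}^2\le4\sum_{l>k}\Big(\frac{\|H_0\|^2}4\Big)^l\le4\|H_0\|^{2k+2}.\qquad\blacksquare$$

**Lemma A.6.** *Let $(W_1,Z)$ be random matrices with the same number of columns, where $W_1$ has full row rank almost surely. Let $V=V(W_1)$ be an orthonormal basis of $\ker W_1$, and let $B$ be an independent standard Gaussian matrix. Consider two laws for $(W_1,Z)$. As $\sigma\to\infty$, the TV between the induced laws of $(W_1,\sigma BW_1+Z)$ tends to the TV between those of $(W_1,ZV)$.*

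*Proof.* Put $W_1^+=W_1^\top(W_1W_1^\top)^{-1}$. The observed pair is in one-to-one correspondence with $(W_1,ZV,B+\sigma^{-1}ZW_1^+)$. Condition on $(W_1,Z)$ and use dominated convergence. Under either law, this triple converges in total variation to $(W_1,ZV,B)$. ∎

### Proof of Theorems 2.2 and 2.3

The upper bounds follow from Theorem 2.1, because the denominator in (2) and its estimates are bounded away from zero. The consistency criteria follow from the two-sided bounds and (3). It remains to prove the lower bounds.

We use the usual reduction to testing. Suppose that under two priors $R$ lies, with probability at least 0.9, in two respective intervals at distance $\delta$. Suppose also that the two marginal laws of the observation have $\mathrm{TV}\le1/2$. Then every estimator has maximal risk at least $c\delta$.

Let $\mathbf W$ be the $d\times(T+1)$ matrix of the unfiltered series of Section 3 at times $0,\dots,T$. Given the parameters, its rows are independent $\mathcal N(0,I+\theta_iH)$. Here $H$ has entries $1/2$ next to the diagonal and zeros elsewhere, so $\|H\|\le1$ and $\operatorname{tr}H=0$. The data matrix is $A\mathbf W$ multiplied on the right by a fixed matrix.

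*(i) The term $1-T/d$.* Let $d>T$ and use Scheme 1. The data matrix of the first $T$ filtered sources is almost surely invertible and has the same law under both hypotheses. By Lemma A.6, with an empty $V$, the TV tends to zero as $\sigma\to\infty$. By (5), the two values of $R$ differ by at least $c(1-T/d)$. Hence $\mathcal M\ge c(1-T/d)$. This settles both theorems for $d>2T$.

*(ii) A polynomial bound.* Let $d\le T$. Compare $\theta_i\equiv0$ with $\theta_i\equiv t=c/T$, taking $A=I$. The Kullback–Leibler divergence is at most $CdTt^2$, so $\mathrm{TV}\le1/2$ for small $c$. Lemma A.4 gives $|\Xi(t)|\ge ct^2$, and thus $\mathcal M\ge cT^{-2}$. For any fixed $\epsilon_0>0$, this settles both theorems when $d<(1-\epsilon_0)T$, since then $K\ge K_0\ge c\log T$.

*(iii) Parameters of Schemes 2 and 3.* From now on $\epsilon$ is any number with

$$T^{-1/2}\le\epsilon\le\epsilon_0,\qquad(1-\epsilon)T\le d\le2T.$$

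Set

$$n=\lceil4\epsilon T\rceil,\qquad r=d-(T+1-n)\ge n/2,\qquad k=\Big\lceil\frac{8\log T}{\log(1/\epsilon)}\Big\rceil .$$

Then $\epsilon^{k/4}\le T^{-2}$. Choose $\epsilon_0$ so small that $n\le T/2$ and $\gamma_k\ge T^{-1/12}$. With a small constant $c_5$, take

$$m=\lfloor c_5\epsilon\gamma_kd\rfloor\le r/2\ \text{ in Scheme 2},\qquad m=\lfloor c_5\gamma_kd\rfloor\le T/4\ \text{ in Scheme 3}.$$

Under $\mu_\nu$, $\nu=0,1$, formula (5) and Chebyshev's inequality give

$$R-R^0=\frac{m}{dD(0)}\Big\{\int\Xi\,d\mu_\nu+O_P(m^{-1/2})+O(m/d)\Big\}.$$

In both schemes $m\gamma_k^2\ge cT^{1/4}$ and $m/d\le c_5\gamma_k$. The two priors are therefore separated by

$$\delta\ge c\epsilon\gamma_k^2\ \text{ in Scheme 2},\qquad\delta\ge c\gamma_k^2\ \text{ in Scheme 3}.\tag{15}$$

We also need a fact about random subspaces. Let $\Pi$ be an orthogonal projection of rank at least $T/2$ in $\mathbb R^{T+1}$. Let $V$ be an orthonormal basis of a uniformly random $n$-dimensional subspace of its range. Then, with probability at least $1-2e^{-n}$,

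$$\|V^\top HV\|\le2|\operatorname{tr}(\Pi H)|/T+C\sqrt{n/T}.\tag{16}$$

To see this, take $V$ Haar distributed, which does not affect the norm. For each fixed unit vector $x$, concentration on the sphere shows that $x^\top V^\top HVx$ deviates from its mean $\operatorname{tr}(\Pi H)/\operatorname{rank}\Pi$ by more than $t$ with probability at most $2e^{-cTt^2}$. A union bound over a $1/4$-net with at most $9^n$ points gives (16).

*(iv) Scheme 2.* Split $\mathbf W$ into its first $T+1-n$ rows $W_1$ and its last $r$ rows $W_2$. By Lemma A.6 it suffices to bound the TV for $(W_1,OW_2V)$, where $V$ spans $\ker W_1$. This kernel is uniformly distributed. By (16) with $\Pi=I$, and for small $\epsilon_0$, the matrix $H_0=V^\top HV$ has norm at most $\epsilon^{1/4}$ with probability at least $1-2e^{-n}$.

Given $W_1$ and the parameters, the rows of $W_2V$ are independent $\mathcal N(0,I+\theta_iH_0)$. Change the priors of the marked rows from $\mu_0$ to $\mu_1$ one at a time. At each step, group the row being changed with the $r-m\ge n/4$ unmarked rows. By invariance of Haar measure, rotating this group by an independent Haar matrix before applying $O$ leaves the law of $OW_2V$ unchanged. Lemma A.5 therefore bounds the cost of the step by $\|H_0\|^{k+1}$. In total,

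$$\mathrm{TV}\le m\epsilon^{k/4}+2e^{-n}\to0.$$

Take $\epsilon=\max\{1-d/T,e^{-\sqrt{\log T}}\}$. Then $k\le CK$ and $\epsilon\ge e^{-K}$, so (15) gives $\mathcal M\ge ce^{-CK}$. Together with (i) and (ii), this proves Theorem 2.2.

*(v) Scheme 3.* Two matrices of the same size with the same row space differ by an invertible left factor. An invariant estimator is therefore a function of the row space of the data, and hence of the row space of $\mathbf W$.

Again change one prior at a time. Let $Z$ consist of the row being changed and $r-1$ unmarked rows. Let $V$ span the kernel of the other $T+1-n$ rows, which include the other $m-1$ marked rows. Given these other rows, the row space of $\mathbf W$ is determined by that of $ZV$. This is also the row space of $OZV$ for any orthogonal $O$. By Lemma A.5, the step costs at most $\mathbb E\|V^\top HV\|^{k+1}$.

Let $\Pi$ project on the kernel of the other $m-1$ marked rows. Given those rows, $V$ spans a uniformly random subspace of the range of $\Pi$.

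Multiplying the $t$th coordinate by $(-1)^t$ sends $H$ to $-H$. It preserves the law of each marked row, because $\mu_0$ and $\mu_1$ are symmetric. Thus $\mathbb E\operatorname{tr}(\Pi H)=0$. Replacing one row changes $\Pi$ by a difference of two projections of rank at most one, and so changes the trace by at most 2. McDiarmid's inequality gives

$$\mathbb P\{|\operatorname{tr}(\Pi H)|>\sqrt\epsilon\,T\}\le2e^{-\epsilon T}.$$

By (16), $\|V^\top HV\|\le C\sqrt\epsilon\le\epsilon^{1/4}$ outside an event of probability at most $4e^{-\epsilon T}$. The two laws of the row space therefore satisfy

$$\mathrm{TV}\le m(\epsilon^{k/4}+4e^{-\epsilon T})\to0 .$$

Take $\epsilon=\max\{1-d/T,T^{-1/2}\}$. Then $k\le C(1+K_0)$, and (15) gives $\mathcal M_{\rm inv}\ge ce^{-CK_0}$. This proves Theorem 2.3. ∎

### Proof of Corollaries 4.1 and 4.2

If $\limsup\max(d_1,d_2)/T\le1$, reject when $|\widehat R_1-\widehat R_2|>\delta/2$. Both error probabilities tend to zero by Theorem 2.2 and Markov's inequality, whatever the dependence between the epochs.

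Otherwise one of the dimensions exceeds $(1+\delta')T$ along a subsequence, for some $\delta'>0$. Generate that epoch by Scheme 1. Generate the other independently with all $\theta_i=0$, so that its FS-ratio is $R^0$. The two hypotheses of Scheme 1 then belong to the null and the alternative, for a fixed $\delta>0$. Their TV tends to zero as $\sigma\to\infty$, so the two worst-case error probabilities of any test sum to at least one. This proves Corollary 4.1.

For Corollary 4.2, the eigenvalues of $g(\omega)$ lie in $[L^{-4},L^4]$. Approximate $\varphi$ uniformly on this interval by polynomials, and apply Theorem 2.1 to each power. Letting the degree grow slowly enough with $T$ gives a uniformly consistent estimator. ∎
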